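# A Short Proof of the Hardness of Online Nonconvex Optimization with a Single Stochastic Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Zhou and Liang (2024) showed that a linear-span algorithm receiving one stochastic gradient per round has worst-case local regret $\Omega(\sigma\sqrt{T(1+V_T)})$, where $\sigma^2$ bounds the variance and $V_T$ is the function variation. Their proof imports the hard function of Carmon et al. and the probabilistic zero-chain analysis of Arjevani et al. We give a self-contained proof of about one page that needs neither. Our hard function is a cubic polynomial in the sines of the coordinates. Our oracle returns a rescaled gradient with probability at most $\|\nabla f_t(x)\|^2/\sigma^2$, and zero otherwise. The regret therefore controls the number of useful replies, and the theorem follows from linearity of expectation. The proof covers every variation budget, including zero, and needs the same order of dimension as the original.

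## 1 Introduction

In online nonconvex optimization, a learner commits to a point $x_t$ in each round and then receives limited feedback about a loss $f_t$. Global minimization is intractable, so the learner is judged by its *local regret*, the sum of the squared gradient norms at the points it plays.

Guan et al. (2024) determined the optimal local regret of linear-span algorithms that make one gradient query per round. Their main hardness result (their Theorem 3) is a lower bound of $\Omega(\sigma\sqrt{T(1+V_T)})$, which shows that online stochastic gradient descent is optimal in this class. The matching upper bound takes a few lines. The lower bound, however, rests on two pieces of offline complexity theory.

The first is the function of Carmon et al. (2020), built from a flat exponential cutoff and a Gaussian integral, together with estimates on its values and derivatives. The second is the oracle of Arjevani et al. (2023), which locates and hides the next undiscovered coordinate and is analyzed by a Chernoff bound on an adapted progress process. This raises two questions.

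- *Q1: Is there a hard function whose required properties can all be read from one formula for its gradient?*

- *Q2: Can the cumulative nature of regret replace the offline probabilistic analysis?*

### 1.1 Our Contributions

We answer both questions affirmatively. None of our proofs invokes an outside lower bound or lemma.

- **Single Gradient Oracle (SGO) feedback.** We use the function $\sum_i s_i(s_{i-1}^2+s_i^2)$, where $s_i$ is the sine of the $i$-th coordinate. It is bounded by inspection, and completing a square shows that its gradient is large until the last coordinate moves (Lemma 1). The exact-gradient lower bound of Guan et al. follows at once (Theorem 1).

- **Single Stochastic Gradient Oracle (SSGO) feedback.** We let the probability of a nonzero reply depend on the regret incurred by the query. On average, each such reply then costs the learner at least $\sigma^2$ in regret (Lemma 2). This gives the main theorem with explicit constants and no concentration inequality (Theorem 2).

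The full proof of the main theorem consists of the construction in Section 3.1 and Appendices A.1 and B.1. We also show that when the variation budget is at least a positive constant, a single sine wave suffices. In that regime the bound holds in dimension one and for arbitrary algorithms (Theorem 3). We do not revisit the high-probability and function-value upper bounds of Guan et al.

### 1.2 Related Work

**Online nonconvex optimization:** Hazan et al. (2017) introduced local regret for losses averaged over a window. Guan et al. (2024), the closest work to ours, studied the unaveraged version under a variation budget. We keep their device of giving each block of rounds its own coordinates. Dividing the horizon into blocks to meet a variation budget appears earlier in Besbes et al. (2015). More recently, Jia et al. (2026) proved an $\Omega(1+V_T)$ bound for bilevel problems, and Hallak (2026) studied composite losses under a gradient-variation budget.

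**Hard functions:** Functions that reveal one coordinate per query, called zero-chains, go back to Nesterov (2003). Carmon et al. (2020) constructed the standard bounded nonconvex example. Peng et al. (2026) use a variant that keeps its two-sided form but has piecewise polynomial components. Our function is also modeled on that of Carmon et al., and the idea of examining the first coordinate below a threshold is theirs. What we remove is the cutoff, the Gaussian integral and the separate terms for the two signs.

**Stochastic oracles:** Oracles that usually return zero are a familiar tool in lower bounds. Arjevani et al. (2023, Section 3.2) consider erasing the whole gradient with a fixed probability. They discard this oracle because its variance is too large where the gradient is large, and they hide a single coordinate instead. We erase the whole gradient, but answer more often where it is large. An offline learner could query such points at no extra cost, whereas an online learner pays for them in regret. Our argument is thus specific to regret and does not reprove their bound on query complexity.

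## 2 Preliminary

We work in the model of Guan et al. (2024). Write $[x]_i$ for the $i$-th coordinate of $x$ and $\|\cdot\|$ for the Euclidean norm. Fix $M,L_0,L_1>0$.

**Assumption 1.** *Each $f_t:\mathbb R^d\to\mathbb R$ satisfies $|f_t|\le M$, is $L_0$-Lipschitz, and has an $L_1$-Lipschitz gradient.*

**Assumption 2.** *The reply $g_t(x)$ is drawn with fresh randomness in round $t$. For every $x$, it satisfies $\mathbb E[g_t(x)]=\nabla f_t(x)$ and $\mathbb E\|g_t(x)-\nabla f_t(x)\|^2\le\sigma^2$.*

SSGO feedback is the single reply $g_t(x_t)$ in each round. SGO feedback is the case $g_t=\nabla f_t$.

**Definition 1** (Linear-span). *An algorithm is linear-span if it starts from a fixed point $x_1$ and always plays*
$$x_{t+1}\in x_1+\operatorname{span}\{g_1(x_1),\dots,g_t(x_t)\}.$$

The coefficients may be adaptive and random. By translating the losses, we assume $x_1=0$. The local regret and the function variation are
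$$\mathfrak R(T)=\sum_{t=1}^T\|\nabla f_t(x_t)\|^2,\qquad V_T=\sum_{t=1}^{T}\sup_x|f_{t+1}(x)-f_t(x)|.$$

Assumption 1 forces $V_T\le 2MT$. We therefore fix a budget $V\in[0,2MT]$ and, as Guan et al. do, construct losses with $V_T\le V$. Appendix A.2 shows that equality can be arranged. Set
$$a=\min\Big\{M,\frac{L_0^2}{L_1}\Big\},\qquad \gamma=\frac{\sqrt{aL_1}}{30},\qquad m=\min\Big\{T,\ 1+\Big\lfloor\frac V{2a}\Big\rfloor\Big\}.$$
The constants $a$ and $\gamma$ depend only on $M,L_0,L_1$. Also $m=\Theta(1+V)$, because $\max\{1,\frac{V}{2M}\}\le m\le 1+\frac V{2a}$.

## 3 Online Nonconvex Optimization with SGO

This section builds the losses used for both types of feedback and applies them to exact gradients.

### 3.1 A Chain of Sines

For an integer $K\ge1$, let $\omega=\frac13\sqrt{KL_1/a}$, and define $h_K:\mathbb R^K\to\mathbb R$ by
$$h_K(x)=\frac a{2K}\sum_{i=1}^K s_i\,(s_{i-1}^2+s_i^2),\qquad s_0=1,\quad s_i=\sin(\omega[x]_i).\tag{1}$$
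Let $E_n\subseteq\mathbb R^K$ be the span of the first $n$ coordinate vectors, with $E_0=\{0\}$.

**Lemma 1.** *The function $h_K$ has the following properties.*

*(a) It satisfies Assumption 1, and $|h_K|\le a$.*

*(b) If $x\in E_n$ with $n<K$, then $\nabla h_K(x)\in E_{n+1}$.*

*(c) If $x\in E_{K-1}$, then $\|\nabla h_K(x)\|^2\ge\gamma^2/K$.*

Appendix A.1 derives all three parts from the formula for $\nabla h_K$.

To define the losses in dimension $d\ge mK$, let $B=\lfloor T/m\rfloor$. For $k=1,\dots,m$, *block $k$* consists of rounds $(k-1)B+1,\dots,kB$, and *group $k$* consists of coordinates $(k-1)K+1,\dots,kK$. Writing $x^{(k)}\in\mathbb R^K$ for the restriction of $x$ to group $k$, put
$$f_t(x)=h_K(x^{(k)})\quad\text{for } t \text{ in block } k,\qquad f_t=f_{mB}\quad\text{for } t>mB.\tag{2}$$
These losses satisfy Assumption 1. They change $m-1$ times, by at most $2a$ each time, so $V_T\le V$.

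### 3.2 Lower Bound on Local Regret under SGO

**Theorem 1.** *If $d\ge m$, there are losses satisfying Assumption 1 with $V_T\le V$ on which every linear-span algorithm with SGO feedback has $\mathfrak R(T)\ge\gamma^2m=\Omega(1+V)$.*

This recovers Theorem 1 of Guan et al. (2024), by their argument.

*Proof.* Use eq. (2) with $K=1$. All gradients received before block $k$ vanish on group $k$. Hence $x_t^{(k)}=0$ in the first round of that block, and this round costs at least $\gamma^2$ by Lemma 1(c). $\square$

## 4 Online Nonconvex Optimization with SSGO

### 4.1 Lower Bound on Local Regret with SSGO

Let $\sigma>0$. We use the oracle
$$g_t(x)=\begin{cases}\nabla f_t(x)/p&\text{with probability }p,\\ 0&\text{otherwise,}\end{cases}\qquad p=\frac{\|\nabla f_t(x)\|^2}{\|\nabla f_t(x)\|^2+\sigma^2}.\tag{3}$$
At a stationary point, $p=0$ and the reply is zero.

**Lemma 2.** *The oracle in eq. (3) satisfies Assumption 2, and $\sigma^2\Pr(g_t(x)\ne0)\le\|\nabla f_t(x)\|^2$.*

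*Proof.* The claims are trivial if $p=0$. Otherwise the mean is $\nabla f_t(x)$, the variance is $\|\nabla f_t(x)\|^2(1/p-1)=\sigma^2$, and $\sigma^2p\le\|\nabla f_t(x)\|^2$. $\square$

We can now state the main theorem.

**Theorem 2.** *Let $T\ge1$, $\sigma>0$, $V\in[0,2MT]$ and $d\ge(1+\gamma/\sigma)\sqrt{mT}$. There are losses satisfying Assumption 1 with $V_T\le V$, and oracles satisfying Assumption 2, on which every linear-span algorithm has*
$$\mathbb E[\mathfrak R(T)]\ \ge\ \frac16\min\big\{\sigma\gamma\sqrt{mT},\ \gamma^2T\big\}.$$

Since $m=\Theta(1+V)$ and $m\le T$, for fixed $M,L_0,L_1,\sigma$ this gives regret $\Omega(\sigma\sqrt{T(1+V)})$ in dimension of order $\sqrt{T(1+V)}$. This is Theorem 3 of Guan et al. (2024).

The dependence on $\sigma$ is also preserved. The constant in the regret bound is independent of $\sigma$ throughout the range $\sigma\sqrt{T(1+V)}=O(T)$. No such bound can hold beyond that range, because $\mathfrak R(T)\le L_0^2T$. The factor $1/\sigma$ in the dimension is present in the original construction as well, whose chains have length about $\sqrt B/\sigma$ for blocks of length $B$ (their Appendix B.2).

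*Proof Outline of Theorem 2.* Appendix B.1 gives the complete argument. Within a block, obtaining $K$ nonzero replies costs at least $\sigma^2K$ in regret on average. With fewer replies, the learner cannot reach the end of the chain and pays at least $B\gamma^2/K$. The choice $K\approx\gamma\sqrt B/\sigma$ makes both costs about $\sigma\gamma\sqrt B$, and there are $m$ blocks. $\square$

The chain is needed only because the budget may be very small. The next result, which is not used to prove Theorem 2, treats larger budgets directly.

**Theorem 3.** *Let $\sigma,V>0$ and $d\ge1$. Consider any algorithm that chooses $x_t$ as a measurable function of past replies and its own randomness. There are losses satisfying Assumption 1 with $V_T\le V$, and oracles satisfying Assumption 2, for which*
$$\mathbb E[\mathfrak R(T)]\ge\frac18\min\big\{\sigma\sqrt{L_1VT},\ aL_1T\big\}.$$

For $V\ge1$, this gives the rate of Theorem 2 without the span restriction or the requirement on the dimension.

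*Proof Outline of Theorem 3.* Each block uses one small sine wave with a fresh random phase. In any given round, with constant probability the learner has not yet received a reply that depends on this phase. The details are in Appendix B.2. $\square$

### 4.2 Local Regret of Online Stochastic Gradient Descent

For completeness, we record the matching upper bound of Guan et al. (2024, Theorems 2 and 4). Its proof, in Appendix B.3, is their adaptation of the standard descent argument (Ghadimi & Lan, 2013).

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $\sigma\ge0$ and $V_T\le V$. Let $D=2M+V$ and $\eta=(L_1+\sigma\sqrt{L_1T/D})^{-1}$. Then the iteration $x_{t+1}=x_t-\eta g_t(x_t)$ satisfies*
$$\mathbb E[\mathfrak R(T)]\le2L_1D+3\sigma\sqrt{L_1DT}.$$

## 5 Conclusion

We have derived the $\Omega(\sigma\sqrt{T(1+V_T)})$ lower bound on local regret from two elementary facts. A cubic polynomial in sines keeps a large gradient until the learner has received $K$ nonzero replies. An unbiased oracle of variance $\sigma^2$ can charge $\sigma^2$ in expected regret for each such reply. Balancing the two costs gives the theorem for every variation budget.

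## Supplementary Materials

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Put $c_j=\cos(\omega[x]_j)$, $s_{K+1}=0$ and $\kappa=\frac{a\omega}{2K}=\frac16\sqrt{aL_1/K}$. Differentiating eq. (1) gives
$$\partial_jh_K(x)=\kappa\,c_j\,\big(s_{j-1}^2+3s_j^2+2s_js_{j+1}\big),\qquad 1\le j\le K.\tag{4}$$

**(a)** Eq. (1) gives $|h_K|\le a\le M$, and eq. (4) gives $\|\nabla h_K\|\le6\kappa\sqrt K=\sqrt{aL_1}\le L_0$.

For two points $x,y$, let $\delta_j=|[x]_j-[y]_j|$, with $\delta_0=\delta_{K+1}=0$. A product of numbers in $[-1,1]$ changes by at most the sum of the changes of its factors. Applying this to each term of eq. (4),
$$|\partial_jh_K(x)-\partial_jh_K(y)|\le\kappa\omega\,(2\delta_{j-1}+14\delta_j+2\delta_{j+1}).$$
By the triangle inequality, $\nabla h_K$ is Lipschitz with constant $18\kappa\omega=L_1$.

**(b)** If $x\in E_n$ and $j\ge n+2$, then $s_{j-1}=s_j=0$, so eq. (4) vanishes.

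**(c)** Since $s_0=1$ and $s_K=0$, there is a first index $j\in\{1,\dots,K\}$ with $s_j^2\le\frac34$. For this index, $|c_j|\ge\frac12$ and $s_{j-1}^2>\frac34$. Moreover,
$$3s_j^2+2s_js_{j+1}=3\big(s_j+\tfrac13s_{j+1}\big)^2-\tfrac13s_{j+1}^2\ge-\tfrac13.$$
Hence $|\partial_jh_K(x)|\ge\frac\kappa2\big(\frac34-\frac13\big)\ge\frac\kappa5=\gamma/\sqrt K$. $\square$

### A.2 Meeting the Variation Budget Exactly

This remark is needed only if one requires $V_T=V$ in Theorems 1 and 2. The function $h_K$ attains both $a$ and $-a$, so each change of loss in eq. (2) contributes exactly $2a$ to $V_T$.

- If $V<2aT$, the unused budget $r=V-2a(m-1)$ lies in $[0,2a)$. Set $f_t=(1-r/a)f_T$ for $t>T$.
- If $V\ge2aT$, then $m=T$. Add the constant $(-1)^t(\frac V{2T}-a)$ to $f_t$ for $t\le T$, and then set $f_t=-f_T$ for $t>T$. Now $|f_t|\le\frac V{2T}\le M$, and each term of $V_T$ equals $V/T$.

In both cases $V_T=V$, Assumption 1 holds, and the gradients in rounds $1,\dots,T$ are unchanged.

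## B Proofs of Section 4

### B.1 Proof of Theorem 2

Use the losses in eq. (2) with $K=\lceil\gamma\sqrt B/\sigma\rceil$, and the oracle in eq. (3). Since $m\le T$ and $T/2\le mB\le T$, the number of coordinates needed is
$$mK\le m+\frac\gamma\sigma\sqrt{mT}\le d.$$

Fix a block $k$. Let $R$ be the regret incurred in this block, and let $N$ be the number of nonzero replies in it. Apply Lemma 2 conditionally on each query, take expectations, and sum over the block. This gives
$$\sigma^2\,\mathbb E[N]\le\mathbb E[R].\tag{5}$$

Replies from earlier blocks vanish on group $k$, so their restrictions to it lie in $E_0$. Suppose that before a round $t$ of the block, the restrictions of all replies lie in $E_n$, where $n<K$. Then $x_t^{(k)}\in E_n$ by Definition 1. The next reply is either zero or, by Lemma 1(b), has its restriction in $E_{n+1}$.

By induction, if $N<K$ then $x_t^{(k)}\in E_{K-1}$ throughout the block, and Lemma 1(c) gives $R\ge B\gamma^2/K$. So on every sample path, at least one of the two nonnegative terms below is at least one:
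$$1\le\frac NK+\frac{KR}{\gamma^2B}.$$
Take expectations, and use eq. (5) and $\gamma\sqrt B/\sigma\le K\le\gamma\sqrt B/\sigma+1$:
$$1\le\mathbb E[R]\Big(\frac1{\sigma^2K}+\frac K{\gamma^2B}\Big)\le\mathbb E[R]\Big(\frac2{\sigma\gamma\sqrt B}+\frac1{\gamma^2B}\Big).$$
Thus $\mathbb E[R]\ge\frac13\min\{\sigma\gamma\sqrt B,\gamma^2B\}$. Summing over the $m$ blocks and using $mB\ge T/2$, we obtain
$$\mathbb E[\mathfrak R(T)]\ge\frac16\min\big\{\sigma\gamma\sqrt{mT},\ \gamma^2T\big\}.\qquad\square$$

### B.2 Proof of Theorem 3

Define $\epsilon>0$ by $\epsilon^2=\min\{aL_1,\ \sigma\sqrt{L_1V/(2T)}\}$, and let $b=\lceil\sigma^2/\epsilon^2\rceil$. Divide the $T$ rounds into blocks of length $b$, the last possibly shorter. Draw phases $\theta_k$ uniformly from $[0,2\pi)$ and coins $z_t\sim\mathrm{Bernoulli}(1/b)$, all independently. In block $k$, set
$$f_t(x)=\frac{\epsilon^2}{L_1}\sin\Big(\frac{L_1[x]_1}\epsilon+\theta_k\Big),\qquad g_t(x)=b\,z_t\,\nabla f_t(x),$$
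and let $f_t=f_T$ for $t>T$.

For every choice of phases, Assumption 1 holds because $\epsilon^2\le aL_1$. The oracle is unbiased, with variance at most $(b-1)\epsilon^2\le\sigma^2$. The loss changes at most $T/b$ times, so
$$V_T\le\frac Tb\cdot\frac{2\epsilon^2}{L_1}\le\frac{2T\epsilon^4}{L_1\sigma^2}\le V.$$

Fix a round $t$ in block $k$. With probability at least $(1-1/b)^{b-1}\ge1/e$, all earlier coins of this block are zero (for $b=1$ the probability is one). Conditionally on this event, $\theta_k$ is uniform and independent of $x_t$, so $\|\nabla f_t(x_t)\|^2$ has conditional mean $\epsilon^2/2$.

The expected regret, averaged over the phases, is therefore at least $T\epsilon^2/(2e)$. Some fixed choice of phases attains at least this average. The claim follows because $2\sqrt2\,e<8$. $\square$

### B.3 Proof of Theorem 4

Smoothness and Assumption 2 give
$$\mathbb E[f_t(x_{t+1})\mid x_t]\le f_t(x_t)-\eta\|\nabla f_t(x_t)\|^2+\frac{L_1\eta^2}2\big(\|\nabla f_t(x_t)\|^2+\sigma^2\big).$$
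The function values telescope up to the variation:
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(x_{t+1})\big)\le f_1(x_1)-f_{T+1}(x_{T+1})+V_T\le D.$$
Summing the first inequality over $t$ and using $L_1\eta\le1$, we conclude that
$$\mathbb E[\mathfrak R(T)]\le\frac{2D}\eta+L_1\eta\sigma^2T\le2L_1D+3\sigma\sqrt{L_1DT}.\qquad\square$$
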